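\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\tO}{\widetilde O}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Nearly Tight Access-Redundancy Tradeoffs for Linear $\{\pm1\}$-Protocols at Low and High Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $\mathbf x\in\R^k$ is stored as $\nu k$ linear combinations of its entries, and that every signed sum $w^T\mathbf x$, $w\in\{\pm1\}^k$, must be a linear combination of at most $\lambda k$ stored symbols. Let $\nu^*(\lambda)$ be the least possible $\nu$ as $k\to\infty$. Li and Wootters showed that a construction of Ramkumar, Raviv and Tamo is optimal among block constructions of the same block length, and left open the gap between it and their general lower bound.

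We prove that this construction is nearly optimal among \emph{all} linear schemes, at both ends of the tradeoff. As $\gamma\to0^+$, we have $\nu^*(1/2-\gamma)=1+\gamma^{1+o(1)}$, where the previous lower bound was $1+\Omega(\gamma^2)$. As $j\to\infty$ through the integers, we have $\nu^*(1/j)=(1-o(1))2^{j-1}/j$, which matches the construction including its leading constant.

We also show that any positive approximation error lets one beat the construction at each $\lambda=1/j$, $j\ge3$, by a margin independent of the error. Our high-redundancy bound still holds when the error is small enough in terms of $\lambda$.
\end{abstract}

\section{Introduction}

We study how much storage is needed to compute signed sums of real data with few queries. A vector $\mathbf x\in\R^k$ is encoded linearly into $n$ real symbols, one per storage node. Given $w\in\{\pm1\}^k$, a user reads at most $\ell$ nodes and combines them linearly to obtain $w^T\mathbf x$. The cost is measured by the \emph{redundancy ratio} $\nu=n/k$ and the \emph{access ratio} $\lambda=\ell/k$, and $\nu^*(\lambda)$ denotes the best asymptotic redundancy ratio at access ratio $\lambda$.

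The problem goes back to work on database queries \cite{HBA}. Ramkumar, Raviv and Tamo \cite{RRT} revisited it for distributed inference and showed that all two-element coefficient sets give the same tradeoff. Their best construction cuts $\mathbf x$ into blocks of length $j$ and stores every signed sum of every block, up to negation. Li and Wootters \cite{LW} proved that this is optimal among block constructions of that block length. Their lower bound for general protocols is well below the construction at both ends of the range $0<\lambda<1/2$. They asked how to close the gap, which would take either a different kind of scheme or a stronger bound.

\textbf{Our Contributions.} At both ends, we close the gap asymptotically by raising the lower bound. As in \cite{LW}, encoding and decoding are linear over $\R$. We assume nothing else about the protocol.
\begin{itemize}
\item \textbf{The exponent at low redundancy.} One extra node gives access ratio $1/2$. To reach $1/2-\gamma$, the construction uses $2\gamma k$ extra nodes, whereas \cite{LW} shows that $\Omega(\gamma^2k)$ are needed. We prove (Theorem~\ref{thm:low}, Corollary~\ref{cor:low}) that
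\[\nu^*(1/2-\gamma)=1+\gamma^{1+o(1)}\qquad(\gamma\to0^+).\]
This is a worst-case phenomenon: $O(\gamma^2k)$ extra nodes do suffice for all but a vanishing fraction of the queries. Our proof builds a hard query using discrepancy theory.

\item \textbf{The sharp constant at high redundancy.} As $\lambda\to0$, the construction exceeds the bound of \cite{LW} by a factor of at least $e/2-o(1)$. We prove (Theorem~\ref{thm:high}, Corollary~\ref{cor:high}) that
\[\nu^*(1/j)=(1-o(1))\,2^{j-1}/j\qquad(j\in\mathbb N,\ j\to\infty).\]
Between these points, the construction is optimal within a factor $1.062+o(1)$. The reason is structural: after a subspace of dimension $o(k)$ is projected out, an efficient protocol must assemble a typical query from approximately disjoint pieces.

\item \textbf{Approximate recovery with vanishing error.} In the approximate model of \cite{LW}, we give protocols whose gain over the construction of \cite{RRT} does not shrink with the error $\varepsilon$ (Proposition~\ref{prop:border}). For example, at $\lambda=19/53$ they achieve $\nu=64/53$ instead of $68/53$, for every $\varepsilon>0$. Our high-redundancy bound extends to this model when $\varepsilon$ is small in terms of $\lambda$ (Theorem~\ref{thm:approx}).
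\end{itemize}
Our error terms decay slowly, and we do not determine $\nu^*(\lambda)$ at any fixed $\lambda<1/2$.

\textbf{Outline.} Section~\ref{sec:prelim} defines the model and reviews earlier results. Section~\ref{sec:main} proves the two lower bounds, in subsections that can be read independently. Section~\ref{sec:approx} treats approximate recovery.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$. We write $H$ for Shannon entropy, $\mathsf I$ for mutual information, and $h$ for the binary entropy function. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_0$ counts nonzero entries. For a matrix $D$, its column $x$ is $D_x$, and $D|_S$ is the submatrix with column set $S$. Scalar functions act on vectors entrywise.

\subsection{Problem Statement}

\begin{definition}[Protocols \cite{RRT,LW}]
Let $1\le\ell\le n$ and $\varepsilon\ge0$. An \emph{$\varepsilon$-approximation protocol} with parameters $(k,n,\ell)$ is a matrix $D\in\R^{k\times n}$ together with, for each $w\in\{\pm1\}^k$, a vector $a\in\R^n$ such that $\|a\|_0\le\ell$ and $\|w-Da\|^2\le\varepsilon k$. When $\varepsilon=0$ we call it a \emph{$\{\pm1\}$-protocol}.
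\end{definition}

The nodes hold $D^T\mathbf x$, and the user outputs $a^TD^T\mathbf x$. For each $w$ we fix an \emph{access set} $S(w)\subseteq[n]$ of size exactly $\ell$ that contains the support of $a$.

\begin{definition}[Feasible pair]
A pair $(\nu,\lambda)$ is \emph{feasible} if it is the limit of $(n/k,\ell/k)$ along a sequence of $\{\pm1\}$-protocols with $k\to\infty$. For $0<\lambda\le1/2$, let $\nu^*(\lambda)=\inf\{\nu:(\nu,\lambda)\text{ is feasible}\}$.
\end{definition}

\subsection{Prior Work}

\subsubsection{The Construction of \cite{RRT}}
Taking one column from each pair $\pm u$ in $\{\pm1\}^j$ gives parameters $(j,2^{j-1},1)$. Parameters add under direct sums. Hence $\nu^*\le\nu_B$, where $\nu_B$ is the piecewise linear function with $\nu_B(1/j)=2^{j-1}/j$ for integers $j\ge2$. Explicitly, if $\theta$ is the fractional part of $1/\lambda$, then
\begin{equation}\label{eq:block}
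\nu_B(\lambda)=(1+\theta)2^{-\theta}\cdot\lambda2^{1/\lambda-1},\qquad 1\le(1+\theta)2^{-\theta}<1.062.
\end{equation}
In particular, $\nu_B(1/2-\gamma)=1+2\gamma$ for $0\le\gamma\le1/6$.

\subsubsection{The Lower Bound of \cite{LW}}
A subspace of dimension $t$ contains at most $2^t$ sign vectors, since some $t$ coordinates determine the others. Combining this fact with covering designs, Li and Wootters improved the counting bound of \cite{RRT} as follows.

\begin{theorem}[\cite{LW}]\label{thm:LW}
Every feasible pair with $\lambda\le1/2$ satisfies $\nu\,h(\lambda/\nu)\ge1$.
\end{theorem}

At the two ends this yields $\nu^*(1/2-\gamma)\ge1+\Omega(\gamma^2)$ and $\nu^*(\lambda)\ge(1/e+o(1))\lambda2^{1/\lambda}$.

\subsubsection{Related Problems}
If the queries, the entries of $D$ and the coefficients all lie in $\{0,1\}$, the problem becomes that of generating all sets by disjoint unions \cite{FLS}. There, Ellis and Sudakov \cite{ES} proved that blocks are exactly optimal when $\ell$ is fixed and $k$ is a large multiple of $\ell$. In our setting $\ell$ may be linear in $k$, and real columns may cancel in arbitrary ways. Aaronson and Nguyen \cite{AN} proved a structure theorem of a similar flavor to ours, for orthogonal matrices that preserve many sign vectors.

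\section{Main Results}\label{sec:main}

\subsection{Lower Bound at Low Redundancy}

\begin{theorem}[Low Redundancy]\label{thm:low}
There is an absolute constant $c$ with the following property. Let $0<\delta\le1/4$ and $\Lambda=\log(1/\delta)$. Every $\{\pm1\}$-protocol with $k\ge1/\delta$ and $n\le(1+\delta)k$ satisfies
\[\frac{\ell}{k}\ge\frac12-\delta\cdot2^{c\sqrt{\Lambda\log\Lambda}}.\]
\end{theorem}

To see why a random query will not do, store $\mathbf x$ together with the sums of its blocks of length $b=1/\delta$. A block of $w$ with entry sum $\sigma$ costs $1+(b-|\sigma|)/2$ accesses, which is $b/2-\Omega(\sqrt b)$ on average for large $b$. So as $k\to\infty$, almost all queries are served with access ratio $1/2-\Omega(\sqrt\delta)$. The hard queries are those balanced on every block. We must find their analogue for an arbitrary protocol.

We may assume that $\delta$ is below a small absolute constant, by enlarging $c$. In this subsection $\tO(\cdot)$ hides a factor $\Lambda^{O(1)}$, all implied constants are absolute, and all matrices have at most $k$ rows. The letter $\rho$ denotes an integer with $\rho\ge\delta k$, and a \emph{$\rho$-flat} is an affine subspace of dimension at most $\rho$. For $y\in\R^m$ and a flat $V\subseteq\R^m$, define the \emph{excess}
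\[\ex(y,V)=\max_{v\in V}|\{r:y_r=v_r\}|-m/2.\]
The excess is subadditive over any partition of the coordinates, with $V$ projected onto each part. For an invertible $G$, we will find a sign vector $w$ such that $\ex(Gw,V)$ is small.

We use one counting fact. Suppose that each of $m\le k$ coordinates is assigned $\delta^{-O(1)}$ thresholds. The \emph{type} of a vector records how each entry compares ($<$, $=$ or $>$) with its thresholds. An arrangement of $N$ hyperplanes in $\R^\rho$ has at most $\sum_{i\le\rho}2^i\binom Ni$ faces, so
\begin{equation}\label{eq:types}
\text{the vectors of a $\rho$-flat have at most $2^{O(\rho\Lambda)}$ types.}
\end{equation}

\subsubsection{One Variable per Row}
Let $\phi(t)=t$ for $t\in\{\pm1\}$ and $\phi(t)=0$ otherwise. If $\phi$ were linear, Beck--Fiala rounding \cite{BF} would give a sign vector nearly orthogonal to all of $\phi(V)$. The next lemma replaces linearity. It says that averages of $\phi(v)$ have short descriptions when $v$ is mostly $\pm1$. Its proof combines Maurey's sampling method with the telescoping used in multilevel Monte Carlo \cite{Giles}.

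\begin{lemma}\label{lem:list}
Let $V\subseteq\R^m$ be a $\rho$-flat, $m\le k$, and let $\eta,\xi,\beta\in[\delta^3,1]$. There is a set $\mathcal L\subseteq\R^m$ with
\[\log|\mathcal L|=\tO\big(\rho(1+\eta\beta^{-2}\xi^{-2})\big)\]
such that the following holds for every finitely supported random vector $v\in V$. Some $u\in\mathcal L$ satisfies $|u_r-\E\phi(v_r)|\le\xi$ for all but $3\beta m$ of the coordinates $r$ with $\Pr(v_r\notin\{\pm1\})\le\eta$.
\end{lemma}

\begin{proof}
We consider only coordinates with $\Pr(v_r\notin\{\pm1\})\le\eta$. Let $M$ be the largest power of two not exceeding $\max\{1,\beta/\eta\}$. We first build an unbiased estimator $Y$ of $\E\phi(v)$ that has variance $\tO(\eta/\beta)$ in all \emph{centered} coordinates. If $M=1$, then $\eta/\beta>1/2$, so we take $Y=\phi(v)$ and call every coordinate centered.

Suppose $M\ge2$, and take independent copies of $v$. Let $\bar v^s$ be the mean of the first $s$ copies and $\tilde v^s$ the mean of the next $s$. Both lie in $V$. With $\mu_r=\E[v_r\mid v_r\in\{\pm1\}]$, Hoeffding's inequality gives
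\begin{equation}\label{eq:hoeff}
\Pr\big(|\bar v^s_r-\mu_r|>\Lambda/\sqrt s\big)\le s\eta+2e^{-\Lambda^2/2}\le2s\eta.
\end{equation}
Let $z$ be an independent copy of $\bar v^M$. Call $r$ centered if $|z_r-\mu_r|\le\Lambda/\sqrt M$, which fails with probability at most $2\beta$. Put $\psi_1=\phi$. For $s\ge2$, let $\psi_s$ clip coordinate $r$ to the interval $[z_r-2\Lambda/\sqrt s,\,z_r+2\Lambda/\sqrt s]$. Define
\[Y=\psi_M(\bar v^M)+\sum_{s=1,2,4,\dots,M/2}\Big[\tfrac12\psi_s(\bar v^s)+\tfrac12\psi_s(\tilde v^s)-\psi_{2s}(\bar v^{2s})\Big].\]
The expectations telescope, so $\E[Y\mid z]=\E\phi(v)$.

Fix $z$ and a centered coordinate $r$. There, all values of $\psi_s$ are within $3\Lambda/\sqrt s$ of $\mu_r$. Hence the first term has variance $O(\Lambda^2/M)=O(\Lambda^2\eta/\beta)$, and bracket $s$ has size $O(\Lambda/\sqrt s)$. The bracket is zero if all three maps fix their arguments, and by \eqref{eq:hoeff} this fails with probability $O(s\eta)$. So each of the $O(\Lambda)$ brackets has second moment $O(\Lambda^2\eta)$, and $\Var(Y_r\mid z)=\tO(\eta/\beta)$.

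Now average $q=\tO(1+\eta\beta^{-2}\xi^{-2})$ independent copies of $Y$, all with the same $z$. By Chebyshev's inequality, a centered coordinate has error above $\xi/2$ with probability at most $\beta$. Thus in some outcome, all but $3\beta m$ of our coordinates are centered and have error at most $\xi/2$.

Take as thresholds a grid on $[-4\Lambda,4\Lambda]$ that contains $\pm1$ and has spacing at most $\xi/\Lambda^2$. Replace $z$ and each of the $O(q\Lambda)$ sample means by a fixed representative of its type. In a centered coordinate, this changes each value of $\psi_s$ by at most $\xi/\Lambda^2$, and so it changes the average by at most $\xi/2$. Let $\mathcal L$ consist of all averages computed from representatives. By \eqref{eq:types}, $\log|\mathcal L|=O(q\rho\Lambda^2)$.
\end{proof}

We turn this into a sign vector by iterated partial coloring. Each step maximizes a linear function, as in \cite{EldanSingh}.

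\begin{lemma}\label{lem:single}
Suppose that $G$ has exactly one nonzero entry in each row and at most $\Delta$ in each column, where $1\le\Delta\le1/\delta$. For every $\rho$-flat $V$, some sign vector $w$ has $\ex(Gw,V)\le\tO(\Delta^4\rho)$.
\end{lemma}

\begin{proof}
Delete zero columns, and rescale the $m$ rows (and $V$) so that the nonzero entries equal $1$. Let $b(v)$ be the number of entries of $v$ outside $\{\pm1\}$. Then $Gw$ and $v$ agree in exactly
\[\tfrac12\big(m-b(v)+\ip{w}{G^T\phi(v)}\big)\]
places. Put $t=\lceil7\Lambda\rceil$ and $E=\Lambda^{c_0}\Delta^4\rho$, where $c_0$ is a large constant.

Start at $y=0$. Suppose that $y$ has $N>\rho$ entries in $(-1,1)$. Consider the steps $z$ that are supported on these entries and satisfy
\begin{equation}\label{eq:LP}
\|y+z\|_\infty\le1,\qquad\ip{z}{G^T\phi(v)}\le(b(v)+E)/t\quad\text{for all }v\in V.
\end{equation}
We will show that some such step moves at least $N/10$ entries to $\pm1$. After at most $t$ steps, at most $\rho$ fractional entries remain. Rounding them gives $\ip{w}{G^T\phi(v)}\le b(v)+E+\Delta\rho$ for all $v\in V$, which proves the lemma.

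Suppose that no such step exists. For $g\in\{\pm1\}^N$, maximize $\ip gz$ subject to \eqref{eq:LP}. There are finitely many distinct constraints, $z=0$ is feasible, and the optimum is at most $2N$. By linear programming duality and complementary slackness, there are finitely supported multipliers $\alpha_v\ge0$ with
\[\sum_v\alpha_v(b(v)+E)\le2Nt,\qquad\sum_v\alpha_v(G^T\phi(v))_i=g_i,\]
where the equality holds for the more than $0.9N$ entries $i$ that remain fractional. Thus $T=\sum_v\alpha_v$ satisfies $1/\Delta\le T\le2Nt/E$. Draw $v$ with probabilities $\alpha_v/T$, so that $\E b(v)\le2Nt/T$.

Let $T'\in[T,2T)$ be an integer power of two. Apply Lemma~\ref{lem:list} to the at most $\Delta N$ rows that meet our $N$ columns, with
\[\eta=\min\{1,400t/T'\},\qquad\xi=1/(2\Delta T'),\qquad\beta=1/(300\Delta).\]
These numbers lie in $[\delta^3,1]$. At most $N/100$ rows have $\Pr(v_r\notin\{\pm1\})>\eta$, and some $u\in\mathcal L$ is accurate on all but $N/100$ of the others. Hence $|(G^Tu)_i-g_i/T|\le1/(2T)$ for all but $0.12N$ entries $i$, and on these entries $G^Tu$ has the sign of $g$.

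The list depends on $g$ only through $T'$. For large $c_0$,
\[\log|\mathcal L|=\tO(\rho\Delta^4T')=\tO(\rho\Delta^4N/E)\le N/10.\]
The number of values of $T'$ is $O(\Lambda)$, which is at most $2^{N/10}$ because $N\ge E/(2t\Delta)$. So $2^{N/5}$ Hamming balls of radius $0.12N$ cover $\{\pm1\}^N$. This is impossible, since $h(0.12)<0.6$.
\end{proof}

\subsubsection{General Matrices}
We next show that the rows of any matrix are either sparse up to low rank, or have negative excess under random signs. We use the following Hal\'asz-type inequality.

\begin{lemma}[{\cite[Theorem 1.11]{FJZ}}]\label{lem:FJZ}
Suppose the columns of a real matrix $A$ are partitioned into an even number $d$ of sets, each of rank at least $\rho$. Then a uniform sign vector $w$ satisfies $\Pr(Aw=u)\le\big(2^{-d}\binom d{d/2}\big)^\rho\le d^{-\rho/2}$ for every $u$.
\end{lemma}

Fix $d=2^{20}$.

\begin{lemma}\label{lem:dich}
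Every matrix $G$ with $m\ge1$ rows satisfies one of the following.
\begin{enumerate}
\item[(a)] Some set of at least $m/(8d)$ rows forms a matrix $G_0+G_1$, where $G_0$ has fewer than $d$ nonzero entries per row and $G_1$ has rank $O(\rho)$.
\item[(b)] There is a set $F$ of at most $dm$ columns such that $\E\ex(G|_Fw,V)\le-m/8$ for every $\rho$-flat $V$, where $w\in\{\pm1\}^F$ is uniform.
\end{enumerate}
\end{lemma}

\begin{proof}
For $b=1,\dots,d$, let $F_b$ be a maximal independent set among the columns outside $F_1\cup\dots\cup F_{b-1}$. Put $F=\bigcup_bF_b$ and $s=2\rho$. Each $F_b$ spans all the columns outside $F$.

Suppose that at least $m/8$ rows of $G|_F$ are at Hamming distance less than $d$ from some subspace $L\subseteq\R^F$ of dimension at most $(d+1)s$. Each of these rows agrees with its nearest vector in $L$ on the whole of some $F_b$. Keep the rows with the most common $b$, and let $G_0$ hold their differences from those nearest vectors. On these rows, $G-G_0$ has rank at most $\dim L$ on $F$, and its columns in $F_b$ span those outside $F$. So (a) holds.

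Now suppose that there is no such $L$. Call a sequence of $i$ rows of $G|_F$ \emph{rich} if there are disjoint sets $J_1,\dots,J_d$ of $i$ columns, on each of which the rows form an invertible matrix. Given a rich sequence with $i<s$, let $L$ be spanned by its rows and by the unit vectors of $J=\bigcup_bJ_b$.

Any row at distance at least $d$ from $L$ extends the sequence to a rich one. Indeed, for each $b$, subtract from it the combination of earlier rows that makes it zero on $J_b$. The result has at least $d$ nonzero entries outside $J$, so we can add one such column to each $J_b$ without repetition. Fewer than $m/8$ rows are too close to $L$. Therefore every set of at least $m/4$ rows contains at least $(m/8)^s$ rich sequences of length $s$.

For a fixed rich sequence of length $s$, apply a linear map of rank $s-\rho=\rho$ that is constant on the projection of $V$ to these rows. By Lemma~\ref{lem:FJZ}, the probability that $G|_Fw$ agrees with some $v\in V$ on the whole sequence is at most $d^{-\rho/2}=32^{-s}$. By Markov's inequality, agreement in $m/4$ or more places has probability at most $m^s32^{-s}/(m/8)^s\le1/16$. The expected maximum agreement is thus at most $5m/16$, and (b) holds.
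\end{proof}

Let $f(m,\rho)$ be the supremum of $\min_w\ex(Gw,V)$ over all matrices $G$ that have at most $m$ rows and full row rank, and over all $\rho$-flats $V$. Allowing the empty matrix, we have $0\le f(m,\rho)\le m/2$.

\begin{lemma}\label{lem:rec}
For $m\le k$ and every integer $\Delta$ with $d\le\Delta\le1/\delta$,
\[f(m,\rho)\le f(dm/\Delta,\rho')+\tO(\Delta^5\rho),\qquad\text{where }\rho\le\rho'=O(\Lambda\rho).\]
\end{lemma}

\begin{proof}
Initially all rows are \emph{pending} and no column is \emph{frozen}. While more than $\rho$ rows are pending, apply Lemma~\ref{lem:dich} to the pending rows and the unfrozen columns. In case (a), \emph{retire} the rows it provides and record their sparse parts. Then freeze every column that occurs in more than $\Delta$ of the sparse parts recorded so far. In case (b), stop and keep the set $F$. If (b) never occurs, put $F=\emptyset$.

There are $O(\Lambda)$ rounds, and the final set $Q$ of frozen columns has $|Q|\le dm/\Delta$. On the retired rows and the columns outside $Q$, we have $G=G_0+G_1$. Here $G_0$ has fewer than $d$ nonzero entries per row and at most $\Delta$ per column, and $G_1$ has rank $O(\Lambda\rho)$. Project $V$ to the retired rows and add the column space of $G_1$ to obtain a $\rho'$-flat $V'$. On retired rows, it suffices to bound the excess of $G|_Qw_Q+G_0w_{Q^c}$ against $V'$. We choose $w$ in three stages.

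\emph{The columns in $Q$.} Consider the retired rows on which $G_0$ is zero. They are independent as rows of $G$, and $G_1$ has rank at most $\rho'$. After we drop at most $\rho'$ of them, they are therefore independent as rows of $G|_Q$, and so number at most $|Q|$. Hence some $w_Q$ gives all these rows excess at most $f(dm/\Delta,\rho')+\rho'$.

\emph{The columns outside $Q\cup F$.} Color them greedily with $d\Delta$ colors, so that no row of $G_0$ meets two columns of one color. Assign each nonzero row of $G_0$ that misses $F$ to the last color it meets. Choose the signs one color at a time. Earlier signs only translate the flat, so Lemma~\ref{lem:single} applies to the rows assigned to the current color. The total excess of these rows is at most $\tO(\Delta^5\rho')$.

\emph{The columns in $F$.} If (b) never occurred, only the at most $\rho$ pending rows are left, and we are done. Otherwise let $p$ be the number of pending rows, and choose $w_F$ uniformly. The other signs translate $V$, so the pending rows have expected excess at most $-p/8$.

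The remaining rows are those where $G_0$ meets $F$. On each, $G|_Qw_Q+G_0w_{Q^c}$ takes at most $2^d$ values, so by \eqref{eq:types} only $2^{O(\rho'\Lambda)}$ vectors of $V'$ need to be considered. For a fixed vector, each row agrees with probability at most $1/2$. Changing one of the at most $dp$ signs changes the number of agreements by at most $\Delta$. By the bounded differences inequality and a union bound, the expected excess is
\[O\big(\Delta\sqrt{p\rho'\Lambda}\big)\le p/8+O(\Delta^2\rho'\Lambda).\]
The terms $\pm p/8$ cancel, so some choice of $w_F$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
The matrix $D$ has rank $k$. After permuting columns, write $D=(D'\mid D'')$ with $D'$ invertible. Let $G=(D')^{-1}$, and let $V$ be the column space of $GD''$. This is a $\rho$-flat for $\rho=\lceil\delta k\rceil\le2\delta k$. If $w=D'a'+D''a''$, then $a'=Gw-v$ for some $v\in V$. Hence $\ell\ge k/2-f(k,\rho)$.

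Apply Lemma~\ref{lem:rec} a total of $t=\lceil\sqrt{\Lambda/\log\Lambda}\,\rceil$ times, with $\Delta=\lceil d\delta^{-1/t}\rceil$. At most $\delta k$ rows remain at the end, so
\[f(k,\rho)\le\delta k/2+\Lambda^{O(t)}\Delta^5\rho\le\delta k\cdot2^{O(\sqrt{\Lambda\log\Lambda})}.\qedhere\]
\end{proof}

\begin{corollary}\label{cor:low}
For every $\alpha>0$ and all sufficiently small $\gamma>0$, we have $1+\gamma^{1+\alpha}\le\nu^*(1/2-\gamma)\le1+2\gamma$.
\end{corollary}

\begin{proof}
The upper bound is \eqref{eq:block}. If the lower bound failed, Theorem~\ref{thm:low} with $\delta=\gamma^{1+\alpha}$ would give $\gamma\le\gamma^{1+\alpha-o(1)}$.
\end{proof}

\subsection{Lower Bound at High Redundancy}

\begin{theorem}[High Redundancy]\label{thm:high}
For every $\eta>0$ there is a $J$ such that every $\{\pm1\}$-protocol with $k\ge J\ell$ satisfies
\begin{equation}\label{eq:high}
n\ge(1-\eta)\,\ell\,2^{k/\ell-1}.
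\end{equation}
\end{theorem}

Let $W$ be uniform on $\{\pm1\}^k$, and let $S=S(W)$. Counting allows about $(en/\ell)^\ell$ access sets, while the construction of \cite{RRT} uses only $(n/\ell)^\ell$. We show that no protocol can profit from the larger number.

\begin{proposition}\label{prop:entropy}
Along any sequence of $\varepsilon$-approximation protocols with $k/\ell\to\infty$ and $\varepsilon\to0$, including exact protocols,
\[H(S)\le\ell\log(n/\ell)+o(\ell).\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
The span of $D|_S$ contains at most $2^\ell$ sign vectors. So along any sequence with $k/\ell\to\infty$,
\[k=H(S)+H(W\mid S)\le\ell\log(n/\ell)+\ell+o(\ell).\qedhere\]
\end{proof}

We prove the proposition in three steps. First we remove large cancellations among the accessed columns. Then we show that the columns approximately tile the coordinates. Finally we count tilings.

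Write $j=k/\ell$. We may assume $H(S)\ge\ell\log(n/\ell)$, and then $\log(n/\ell)\le j$. Let $X=(X_1,\dots,X_\ell)$ list $S$ in uniformly random order. Then
\begin{equation}\label{eq:HX}
H(X)=H(S)+\log\ell!\ge\ell\log n-2\ell.
\end{equation}
For any random set $I\subseteq[\ell]$, put $S_I=\{X_i:i\in I\}$ and $p=\E|I|/\ell$. Since $H(I)\le\ell h(p)$ and $\binom nm\le(en/m)^m$, concavity gives
\begin{equation}\label{eq:subset}
H(S_I)\le p\ell\log(n/\ell)+\ell\big(h(p)+p\log(e/p)\big)\le pk+O(\ell).
\end{equation}
We also use the list form of Fano's inequality. If $P\in[N]$, and a set $\mathcal B\subseteq[N]$ determined by $Z$ has $\E|\mathcal B|\le\beta N$ with $\beta<1$, then
\begin{equation}\label{eq:fano}
\Pr(P\in\mathcal B)\log(1/\beta)\le1+\log N-H(P\mid Z).
\end{equation}
This follows by data processing, comparing with a uniform $P$ independent of $Z$.

\begin{lemma}\label{lem:expose}
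Let $H(Z)\le\kappa\ell$, and reveal the $X_i$ in an order determined by $Z$. Before $X_i$ is revealed, choose $\mathcal B_i\subseteq[n]$ of size at most $\beta n$, depending on $Z$ and the values revealed so far. Then $\E|\{i:X_i\in\mathcal B_i\}|\le(\kappa+3)\ell/\log(1/\beta)$.
\end{lemma}

\begin{proof}
Sum \eqref{eq:fano} over the $\ell$ steps. By the chain rule and \eqref{eq:HX}, the conditional entropies add up to $H(X\mid Z)\ge\ell\log n-(\kappa+2)\ell$.
\end{proof}

\subsubsection{Removing Cancellations}
Let $C=\lfloor(\log j)^{1/8}\rfloor$, which tends to infinity. Like \cite{LW}, the next proof places the access set inside a larger set. It then uses the barrier method of \cite{BSS}.

\begin{lemma}\label{lem:tame}
There are a random set $R\subseteq[\ell]$ with $\E|R|=o(\ell)$, vectors $f_1,\dots,f_n\in\R^k$ determined by $S_R$, and random scalars $|b_i|\le2\sqrt{Cj}$ that vanish for $i\in R$, such that the vectors $V_i=b_if_{X_i}$ satisfy the following.
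\begin{enumerate}
\item[(a)] $\frac1n\sum_xf_xf_x^T\preceq\Id/(\ell\sqrt j)$.
\item[(b)] $\|\sum_{i\in I}V_i\|\le3C\sqrt{j|I|}$ for every $I\subseteq[\ell]$.
\item[(c)] $\E\|W-\sum_iV_i\|^2=o(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat W=\sum_ia_iD_{X_i}$ be the orthogonal projection of $W$ onto the span of $D|_S$. Then $\|\hat W\|^2\le k$ and $\|W-\hat W\|^2\le\varepsilon k$.

\emph{Bounding the coefficients.} Form an $\ell\times C$ array $T$ of node indices. In row $i$, plant $X_i$ at an independent uniform position $P_i\in[C]$, and fill the other cells independently and uniformly. By \eqref{eq:HX} and $H(T)\le C\ell\log n$, we have $H(P\mid T)\ge\ell\log C-2\ell$. Let $Y=\hat W+\sqrt j\,\Gamma$, where $\Gamma$ is an independent standard Gaussian vector. The Gaussian channel bound gives
\[\mathsf I(P;Y\mid T)\le\mathsf I(\hat W;Y)\le\frac{k\log e}{2j}\le\ell.\]
Therefore $\sum_i\big(\log C-H(P_i\mid T,Y)\big)\le3\ell$.

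For a cell $q$, let $L_q$ be the span of the columns named in all the other cells. Let $r_q$ be the component of $D_{T_q}$ orthogonal to $L_q$, and let $u_q=r_q/\|r_q\|$, or $0$ if $r_q=0$. Then $\ip{\hat W}{u_q}=a_i\|r_q\|$ if $q=(i,P_i)$, and $\ip{\hat W}{u_q}=0$ if $q$ is not planted.

Given that $q$ is not planted, $T_q$ is independent of $L_q$, and the law of $L_q$ does not depend on $q$. Let $U_0$ be the sum of $C$ subspaces drawn from this law, independently of each other and of everything else. \emph{Flag} a cell $q$ if
\[|\ip{Y}{u_q}|>\sqrt{Cj}\qquad\text{or}\qquad\|r_q\|<\dist(D_{T_q},U_0).\]
For an unplanted cell, the first event has probability at most $1/C$ by Chebyshev's inequality. The second requires $L_q$ to be strictly the closest to $D_{T_q}$ among $C+1$ exchangeable subspaces, so its probability is at most $1/(C+1)$. Each row thus has at most $3$ flags in expectation. By \eqref{eq:fano} with $Z=(T,Y,U_0)$, the expected number of flagged planted cells is at most $4\ell/\log(C/3)$.

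Put $b_i=a_i\dist(D_{X_i},U_0)$. If $q=(i,P_i)$ is unflagged and $|\ip{\Gamma}{u_q}|\le\sqrt C$, then $|b_i|\le|a_i|\|r_q\|\le2\sqrt{Cj}$. So this bound fails for $o(\ell)$ indices in expectation. Fix a value of $U_0$ for which this is still true.

\emph{Bounding the operator norm.} Let $e_x$ be the normalized projection of $D_x$ onto $U_0^\perp$, or $0$ if that projection is zero. Let $U_1$ be spanned by the eigenvectors of $\frac1n\sum_xe_xe_x^T$ with eigenvalue above $1/(\ell\sqrt j)$, so that $\dim U_1\le\ell\sqrt j$. Let $g_x$ be the projection of $e_x$ onto $U_1^\perp$. Then $\Sigma=\frac1n\sum_xg_xg_x^T$ has $\tr\Sigma\le1$ and $\Sigma\preceq\Id/(\ell\sqrt j)$.

Reveal $X_1,X_2,\dots$ in turn, accepting some of them. Let $M_i$ be the sum of $g_{X_{i'}}g_{X_{i'}}^T$ over accepted $i'\le i$, and put $\omega_i=C+i/\ell$. We maintain
\[M_i\prec\omega_i\Id,\qquad\Phi_i:=\tr\big(\Sigma(\omega_i\Id-M_i)^{-1}\big)\le1/C,\]
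which holds for $i=0$. With $Q=(\omega_i\Id-M_{i-1})^{-1}$, accept $i$ if $g=g_{X_i}$ satisfies
\[g^TQg\le\tfrac12,\qquad g^TQ\Sigma Qg\le\tr(\Sigma Q^2)/(2\ell).\]
Whether or not $i$ is accepted, we get $M_i\prec\omega_i\Id$, and the Sherman--Morrison formula gives $\Phi_i\le\tr(\Sigma(Q+Q^2/\ell))\le\Phi_{i-1}$.

For $g=g_x$ with $x$ uniform, the two tested quantities have means $\tr(\Sigma Q)\le1/C$ and $\tr(\Sigma Q\Sigma Q)\le\tr(\Sigma Q^2)/(\ell\sqrt j)$. So at most a fraction $2/C+2/\sqrt j$ of the nodes would be rejected. By Lemma~\ref{lem:expose}, the expected number of rejections is $o(\ell)$.

\emph{Projecting.} Let $R$ consist of the rejected indices and those with $|b_i|>2\sqrt{Cj}$, and reset $b_i=0$ on $R$. Let $U$ be the sum of $U_0$, $U_1$ and the span of $D|_{S_R}$. Let $f_x$ be the projection of $g_x$ onto $U^\perp$. Then (a) is inherited from $\Sigma$, and (b) follows from $M_\ell\preceq(C+1)\Id$.

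The sum $\sum_iV_i$ is the projection of $\hat W$ onto $U^\perp$. For (c), it remains to show that $\E\|\Pi_UW\|^2=o(k)$, where $\Pi_U$ projects onto $U$. For a fixed subspace $L$,
\[\E e^{\|\Pi_LW\|^2/4}=\E e^{\ip{\Pi_L\Gamma}{W}/\sqrt2}\le\E e^{\|\Pi_L\Gamma\|^2/4}=2^{\dim L/2}.\]
Our $U$ is determined by $S_R$ and has dimension at most $(C^2+\sqrt j+1)\ell=o(k)$. The Donsker--Varadhan inequality therefore gives $\E\|\Pi_UW\|^2\le o(k)+O(H(S_R))$, which is $o(k)$ by \eqref{eq:subset}.
\end{proof}

\subsubsection{The Columns Tile the Coordinates}
For $B\subseteq[k]$, let $W_B$ equal $W$ on $B$ and $0$ elsewhere.

\begin{lemma}\label{lem:tile}
There is a random partition $B_1,\dots,B_\ell$ of $[k]$, with empty parts allowed, such that $\E\sum_i\|V_i-W_{B_i}\|^2=o(k)$.
\end{lemma}

\begin{proof}
For a random set $I\subseteq[\ell]$, put $A=\sum_{i\in I}V_i$ and $A'=\sum_{i\notin I}V_i$. Neither sum helps to predict the other, in the following sense.

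\begin{claim}\label{cl:pred}
If $\psi:\R\to\R$ is $8$-Lipschitz and $\psi(0)=0$, then $\E|\ip{A}{\psi(A')}|=o(k)$.
\end{claim}

To prove the claim, note that $A'$ lies in the ball of radius $3C\sqrt k$ in the span of $\{f_{X_i}:i\notin I\}$. For each such ball, fix in advance a $(\sqrt k/C^2)$-net of at most $(7C^3)^\ell$ points. Let $\tilde A$ be the net point nearest to $A'$, and let $y=\psi(\tilde A)$. Then $\|y\|\le24C\sqrt k$, and replacing $\psi(A')$ by $y$ changes the inner product by $O(k/C)$.

Let $Z$ consist of $R$, $I$ and the index of $\tilde A$ in its net, so that $H(Z)=O(\ell\log C)$. Reveal first the $X_i$ with $i\in R$ or $i\notin I$. Now $y$ and all the $f_x$ are known. By Lemma~\ref{lem:tame}(a), the set
\[\mathcal B=\big\{x:|\ip{f_x}{y}|>j^{-1/8}\|y\|/\sqrt\ell\,\big\}\]
has at most $j^{-1/4}n$ elements. By Lemma~\ref{lem:expose}, the expected number of $i\in I\setminus R$ with $X_i\in\mathcal B$ is $O(\ell\log C/\log j)=O(\ell/C^7)$. By Lemma~\ref{lem:tame}(b), these terms contribute $O(kC^{-3/2})$ to $\E|\ip Ay|$. The other terms contribute $O(kC^{3/2}j^{-1/8})$. This proves the claim, which also holds with $A$ and $A'$ exchanged.

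Taking $\psi(t)=t$ and using Lemma~\ref{lem:tame}(c), we get $\E\|A\|^2\le k+o(k)$. Next take $\psi(t)=t\max\{1-2t^2,-2\}$, which is $8$-Lipschitz. Whenever $a+a'\in\{\pm1\}$,
\begin{equation}\label{eq:bool}
a\psi(a')+a'\psi(a)\ge\min\{a^2,a'^2\}.
\end{equation}
Indeed, if $a^2,a'^2\le3/2$, the left side equals $4a^2a'^2$, and $\max\{|a|,|a'|\}\ge1/2$. Otherwise $aa'<0$, and the left side is at least $|aa'|$.

Apply \eqref{eq:bool} to $(A_c,W_c-A_c)$ for each coordinate $c$, and sum. Replacing $W-A$ by $A'$ changes the left side by at most $16\|A\|\|W-A-A'\|$, which has expectation $o(k)$. Claim~\ref{cl:pred} now yields
\begin{equation}\label{eq:split}
\E\sum_c\dist(A_c,\{0,W_c\})^2=o(k).
\end{equation}

Call a quantity indexed by $c$ \emph{negligible} if its expected sum of squares is $o(k)$. For each $c$, write $v_i=(V_i)_c$, choose $i^*$ maximizing $|v_i|$, and put $c$ in $B_{i^*}$. Define
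\[\sigma^2=\sum_{i\ne i^*}v_i^2,\qquad s=\sum_{i\ne i^*}v_i,\qquad\epsilon=W_c-\sum_iv_i.\]
Coordinate $c$ contributes $\sigma^2+(s+\epsilon)^2$ to the sum in the lemma, and $\epsilon$ is negligible. We show that $\sigma$ and $s$ are negligible too.

First let $I$ contain each index independently with probability $1/2$. Given everything except $I$, the variable $N=A_c-A'_c$ is a sum of the $v_i$ with independent uniform signs. By \eqref{eq:split}, $|N|-1$ is negligible. We use the Friedgut--Kalai--Naor type inequality $\sigma^2\le162\Var|N|$ (see \cite{FKN}). To verify it, scale so that $\sum_iv_i^2=1$, and let $F=N^2-(\E|N|)^2$. Then
\[2\sigma^2\le2\sum_{i\ne i'}v_i^2v_{i'}^2=\Var F\le\E F^2\le81(\E|F|)^2\le324\Var|N|.\]
The next-to-last step follows from H\"older's inequality and Bonami's bound $\E F^4\le81(\E F^2)^2$ for quadratic polynomials. The last step is Cauchy--Schwarz. Thus $\sigma$ is negligible.

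Now use probability $1/3$. Then $A_c=s/3+\zeta$ if $i^*\notin I$, and $A_c=W_c-2s/3+\zeta-\epsilon$ if $i^*\in I$. Here $\zeta$ has conditional second moment at most $\sigma^2$, so it is negligible. By \eqref{eq:split}, the distances from $s/3$ and from $2s/3$ to $\{0,W_c\}$ are both negligible. Their sum is at least $|s|/3$, so $s$ is negligible.
\end{proof}

\subsubsection{Counting Tilings}

\begin{lemma}\label{lem:count}
Given a list of $n$ subsets of a finite set $\Omega$, there are at most $(n/m)^m$ ways to select $m$ nonempty members that partition $\Omega$. For $m=0$ the bound is read as $1$.
\end{lemma}

\begin{proof}
This is clear if $m\le1$ or $\Omega$ is empty. Otherwise fix a point of $\Omega$, lying in $q$ members. A partition uses one of these and $m-1$ of the other $n-q$. By induction and the AM--GM inequality, the count is at most $q\big(\frac{n-q}{m-1}\big)^{m-1}\le(n/m)^m$.
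\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
Choose $\theta\to0^+$ such that the expectation in Lemma~\ref{lem:tile} is at most $\theta^2k$. Call $i$ \emph{good} if $\|V_i-W_{B_i}\|^2\le\theta|B_i|$ and $|B_i|\ge j/2$. No good index lies in $R$. The parts that violate the first condition have expected total size at most $\theta k$.

\emph{Assigning a tile to each node.} Let $t_x$ be the nonzero vector in $\{0,\pm1\}^k$ that makes the smallest angle with the line $\R f_x$. Use a fixed rule for ties and for $f_x=0$. Let $\tau_x$ be the support of $t_x$. All of these are determined by $S_R$.

For good $i$, both $W_{B_i}$ and $t_{X_i}$ make an angle of at most $\arcsin\sqrt\theta$ with $\R f_{X_i}$. Hence, for the appropriate sign,
\[\min\{|\tau_{X_i}|,|B_i|\}\ge\ip{\pm t_{X_i}}{W_{B_i}}\ge(1-2\theta)\sqrt{|\tau_{X_i}||B_i|}.\]
It follows that $|\tau_{X_i}|=(1+O(\theta))|B_i|$, and that
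\begin{equation}\label{eq:close}
\|{\pm t_{X_i}}-W_{B_i}\|_0\le\|{\pm t_{X_i}}-W_{B_i}\|^2=O(\theta)|B_i|.
\end{equation}

\emph{Almost all indices are good.} Let $p\ell$ be their expected number. We describe $W$ as follows. Give $S_R$, the set of good nodes, and their signs in \eqref{eq:close}. By \eqref{eq:subset}, this has entropy at most $pk+o(k)$. It determines $\sum_{i\text{ good}}W_{B_i}$ apart from $O(\theta k)$ entries, which we correct using $o(k)$ bits. Then give the remaining entries of $W$, whose expected number is at most $(1-p)k/2+\theta k$. So $k\le pk+(1-p)k/2+o(k)$, and $p\to1$.

\emph{Making the tiling exact.} Call a coordinate \emph{clean} if it lies in $\tau_{X_i}$ for exactly one good $i$. By \eqref{eq:close} and $p\to1$, the expected fraction of unclean coordinates is at most some $\theta'\to0^+$. Let $K=\lceil\theta'^{-1/2}\rceil$. Sample $K\ell$ uniform coordinates, independently of each other and of everything else, and let $\Omega$ be the set of clean samples. Given the samples, $\Omega$ has entropy at most $K\ell h(\theta')=o(\ell)$.

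Let $I$ be the set of good $i$ for which $\tau_{X_i}$ meets $\Omega$. For good $i$, the sets $\tau_{X_i}\cap B_i$ are disjoint and have size at least $j/4$. Each receives a sample with probability at least $1-e^{-K/4}$, and each unclean sample lies in at most one of them. So $\E|I|\ge(p-e^{-K/4}-K\theta')\ell=\ell-o(\ell)$. In particular, $H(I)=o(\ell)$.

The sets $\tau_x\cap\Omega$, for $x\in S_I$, are nonempty and partition $\Omega$. With $m=|I|$, Lemma~\ref{lem:count} gives
\[H(S_I\mid S_R,\Omega,I)\le\E\big[m\log(n/m)\big]\le\E\big[m\log(n/\ell)+(\ell-m)\log e\big].\]
The sets $R$ and $R'=[\ell]\setminus(R\cup I)$ have expected size $o(\ell)$. By the first bound in \eqref{eq:subset},
\[H(S_R)+H(S_{R'})\le(\ell-\E m)\log(n/\ell)+o(\ell).\]
Finally, $S=S_R\cup S_{R'}\cup S_I$ is independent of the samples. Conditioning on them and adding these estimates proves the proposition.
\end{proof}

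Theorem~\ref{thm:high} and \eqref{eq:block} give the following.

\begin{corollary}\label{cor:high}
As $\lambda\to0$, we have $\nu^*(\lambda)\ge(1-o(1))\lambda2^{1/\lambda-1}$. Hence $\nu_B(\lambda)/\nu^*(\lambda)\le1.062+o(1)$, and this ratio tends to $1$ along $\lambda=1/j$, $j\in\mathbb N$.
\end{corollary}

It remains open whether $\nu^*=\nu_B$ on all of $(0,1/2]$.

\section{Approximate Recovery}\label{sec:approx}

Li and Wootters \cite{LW} trade accuracy for storage and access, for instance by discarding an $\varepsilon$ fraction of the blocks. That saving disappears as $\varepsilon\to0$. Here we ask how much can be saved with arbitrarily small error.

\subsection{Construction}

The columns of a block are linearly dependent, and a slightly perturbed dependency can serve as an extra column. This is the idea behind border rank \cite{BCRL}. A related effect in coded matrix multiplication appears in \cite{JDCC}.

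\begin{proposition}\label{prop:border}
Let $j\ge3$ and $s\ge1$ be integers, and let $m=2^{s-1}$. For every $\varepsilon>0$ there is an $\varepsilon$-approximation protocol with parameters $(jm+s,\,2^{j-1}m,\,m+4)$. If $j=3$, then $m+3$ accesses suffice.
\end{proposition}

\begin{proof}
Take $m$ blocks of length $j$, each storing the sign vectors with first entry $1$. In every block, the four columns $(1,\pm1,\pm1,1,\dots,1)^T$ satisfy a relation $c_1-c_2-c_3+c_4=0$. Add $s$ new coordinates, and list $\{\pm1\}^s$ as $\pm u_1,\dots,\pm u_m$. In block $b$, extend $c_1$ by $\theta u_b$, where $\theta>0$. Extend all other columns by zero.

One access per block reproduces the old coordinates of $w$, and leaves a vector of norm at most $\theta m\sqrt s$ in the new ones. If $w$ equals $\pm u_b$ on the new coordinates, add $\pm\theta^{-1}(c_1-c_2-c_3+c_4)$ from block $b$. The squared error is at most $\theta^2m^2s$, which is below $\varepsilon k$ for small $\theta$. When $j=3$, one of these four columns has already been accessed.
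\end{proof}

Direct sums give infinite families with the same ratios and the same $\varepsilon$. The choice $j=3$, $s=5$ achieves $(\nu,\lambda)=(64/53,19/53)$, while $\nu_B(19/53)=68/53$. The choice $s=4j$ achieves $\lambda=1/j$ and $\nu=\frac m{m+4}\nu_B(1/j)$. The decoding coefficients grow without bound as $\varepsilon\to0$.

\subsection{Lower Bound}

At high redundancy, the relative gain from vanishing error must tend to zero.

\begin{theorem}\label{thm:approx}
For every $\eta>0$ there is a $J$ with the following property. For every $J'\ge J$ there is an $\varepsilon>0$ such that all $\varepsilon$-approximation protocols with $J\le k/\ell\le J'$ satisfy \eqref{eq:high}.
\end{theorem}

\begin{proof}
Fix $\beta\in(0,1/2)$. We show that $H(W\mid S)\le\ell+(\beta+h(\beta))k$ once $\varepsilon$ is small in terms of $\beta$. The theorem then follows from Proposition~\ref{prop:entropy}, on choosing $\beta$ small in terms of $\eta$ and $J'$.

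Condition on a value of $S$, and let $M=\E[WW^T]$. Its trace is $k$, and its eigenvalues beyond the largest $\ell$ sum to at most $\varepsilon k$. Scan the coordinates, selecting $c$ if the best linear prediction of $W_c$ from those already selected has mean squared error above $\beta$. Suppose that $\ell+q$ coordinates are selected, with $q\ge\beta k$. The corresponding principal minor of $M$ is at least $\beta^k$. For $\varepsilon<\beta$, eigenvalue interlacing and AM--GM bound it above by
\[(k/\ell)^\ell(\varepsilon k/q)^q\le e^k(\varepsilon/\beta)^{\beta k}.\]
This is a contradiction for small $\varepsilon$, so at most $\ell+\beta k$ coordinates are selected. Every other coordinate differs from the sign of its prediction with probability at most $\beta$, and so adds at most $h(\beta)$ to the entropy.
\end{proof}

By Proposition~\ref{prop:border}, the factor $1-\eta$ cannot be removed from Theorem~\ref{thm:approx}. Any proof that $\nu^*=\nu_B$ must therefore distinguish exact recovery from recovery with arbitrarily small error.

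\end{document}
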